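# A Universal Projection Property for Moment Families in High Dimension

Claude

*Autonomous unpublished manuscript*

## Abstract

Linear projections between distribution families with given mean and covariance are onto. This makes minimax decisions tractable, but it also makes them conservative. We prove that in dimension $m\to\infty$ the property survives any support constraint together with any $m^{4-\delta}$ further expectation constraints, up to a vanishing error and for all but an exponentially small fraction of projections. The family only needs to contain one log-concave distribution, or one product distribution with bounded fourth moments. More generally, we find the smallest family to which $m^a$ arbitrary expectation constraints can confine a typical projection, and show that ordinary moments attain it. This determines the best worst-case value-at-risk and conditional value-at-risk for every polynomial budget of constraints. Both are step functions of the exponent $a$ and change only at $a=2,4,6,\dots$

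## 1 Introduction

A decision maker seldom knows the distribution of the data. More often a list of expectations is available, and the minimax approach guards against every distribution consistent with the list. The quality of the decision then depends on which expectations were listed.

The standard list consists of the mean and covariance. Popescu [1] proved that each one-dimensional projection of this family fills the whole univariate family with the projected mean and variance. Yu, Li, Schuurmans and Szepesvári [2] extended this *projection property* to arbitrary linear maps. Worst-case analysis thus becomes univariate, at a price: the worst-case 1% value-at-risk is 9.95 standard deviations, against 2.33 for a Gaussian. To narrow the gap, [2] brings in shape information, and notes that the projection property breaks down under a nonnegativity constraint. Nonnegativity or fourth moments even make exact bounds NP-hard [3]. Much later work has therefore designed tractable families from other support and expectation constraints [4; 5; 6].

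We ask how much *any* such design can achieve. Suppose one may prescribe the expectations of $N$ arbitrary functions on $\mathbb R^m$. They may be chosen with full knowledge of the true distribution, but before the projection is known. How small can the projected family be made?

We answer this for every polynomial budget. If $N=m^a$, a typical projection of the family approximately contains every distribution with Gaussian moments up to order $2\lfloor a/2\rfloor$. Prescribing ordinary moments leaves nothing else. In particular, no list of $m^{4-\delta}$ statistics improves on the mean and covariance in a typical direction, and no list of $m^{2-\delta}$ statistics keeps the worst-case risk bounded.

Several earlier ideas enter the proof. Typical projections of a single high-dimensional distribution are Gaussian under mild conditions [7; 8], and our theorem is a counterpart for families. The closest construction is the hidden-direction distribution of Diakonikolas, Kane and Stewart [9], used in [10] to show that polynomial regression is essentially optimal among statistical query algorithms. Those results concern a Gaussian background and bounded queries answered up to a tolerance. We need unbounded statistics to be matched exactly, at non-Gaussian distributions, with the sharp exponent in their number.

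For approximation in $L^2$, sharp dimension bounds follow from orthogonality [11; 12]. The dual of our problem is approximation in $L^1$, where orthogonality does not suffice, as Malykhin has shown [13; 14]. We combine the orthogonality argument with Lewis's change of density [15] and with hypercontractivity, which plays the role that lacunarity plays in [13]. Finally, Cristi, Russo and Zhang [16] derive limits of moment information from univariate laws that are not determined by their moments. The limits found here come from dimension, apply to all statistics, and are present even at the Gaussian.

## 2 A Universal Projection Property

We write the data as $R=\mu+\Sigma^{1/2}Y$, where the law $P$ of $Y\in\mathbb R^m$ is *isotropic*: it has mean zero and identity covariance. For a $P$-integrable Borel function $f:\mathbb R^m\to\mathbb R^N$, let
$$\mathcal F(P,f)=\{Q:\ \mathbb E_Qf=\mathbb E_Pf\}.$$
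Let $\mathcal F_0(P,f)$ be the subfamily of laws whose density with respect to $P$ is bounded and bounded away from zero. Its members obey every support constraint that $P$ obeys.

Fix $d\ge1$ and let $\gamma$ be the standard Gaussian law on $\mathbb R^d$. Let $\mathcal M_k$ be the family of laws on $\mathbb R^d$ whose moments of total degree at most $2k$ equal those of $\gamma$. Thus $\mathcal M_0$ contains all laws and $\mathcal M_1$ is the mean-covariance family. We write $X^TQ$ for the image of $Q$ under $y\mapsto X^Ty$, and metrize weak convergence of finite measures by
$$\operatorname{dist}(\lambda,\lambda')=\sup\Big\{\int h\,d(\lambda-\lambda'):\ |h|\le1,\ \operatorname{Lip}(h)\le1\Big\}.$$

**Definition 1** *A sequence of isotropic laws $P_m$ on $\mathbb R^m$ is **regular** if one of the following holds.*

*(a) $\operatorname{Var}_{P_m}h\le K_m\mathbb E_{P_m}|\nabla h|^2$ for all locally Lipschitz $h\in L^2(P_m)$, with $K_m=m^{o(1)}$.*

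*(b) The coordinates are independent and have uniformly bounded fourth moments. In this case we put $K_m=1$.*

Isotropy forces $K_m\ge1$. Isotropic laws with log-concave densities satisfy (a) with $K_m=O(\log m)$ [17]. Case (b) allows discrete laws. We often omit the index $m$.

**Theorem 1 (Universal Projection Property)** *Fix $d\ge1$, $k\ge0$ and a regular sequence $P_m$. Let $X$ be uniformly distributed among $m\times d$ matrices with orthonormal columns.*

*(i) Let $f_m:\mathbb R^m\to\mathbb R^{N_m}$ be arbitrary $P_m$-integrable functions, with*
$$N_m=o\Big(\Big(\frac{m}{K_m\log m}\Big)^{2k+2}\Big).\tag{1}$$
*For every $\nu\in\mathcal M_k$, the quantity $\inf_{Q\in\mathcal F_0(P_m,f_m)}\operatorname{dist}(X^TQ,\nu)$ tends to zero in probability. If $k\ge1$, then for every $t>0$ and all large $m$,*
$$\Pr\Big[\sup_{\nu\in\mathcal M_k}\ \inf_{Q\in\mathcal F_0(P_m,f_m)}\operatorname{dist}(X^TQ,\nu)\ge t\Big]\le e^{-cmt^2},\tag{2}$$
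*where $c>0$ is an absolute constant.*

*(ii) Let $k\ge1$ and let $f_m$ list the monomials of degrees $1,\dots,2k$. Assume $\sup_m\mathbb E(|Y|^2/m)^{k+1}<\infty$, which is automatic in case (a). Then $X^T\mathcal F(P_m,f_m)$ converges to $\mathcal M_k$ in Hausdorff distance, in probability.*

Exceptional projections are unavoidable, since constraints can be aimed at a given $X$. Some assumption on $P$ is also necessary, since a law on the vertices of a simplex is determined by its support and mean.

The plan is to multiply $P$ by a polynomial in the projection and then repair the constraints. The repair must be small at every point, or the result will not be a probability distribution. We need four lemmas. The first two hold for every law $P$.

For a square-integrable function $\varphi$ with values in a Euclidean space, define
$$\|\varphi\|_{(n)}=\max_\Pi\,(\mathbb E_P|\Pi\varphi|^2)^{1/2},$$
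where $\Pi$ ranges over orthogonal projections of rank at most $n$. This is a seminorm. Its square is the sum of the $n$ largest eigenvalues of $\mathbb E_P\varphi\varphi^T$.

Let $V\subset L^1(P)$ be an $n$-dimensional space containing the constants. By Lewis's theorem [15], $V$ has a basis $g_1,\dots,g_n$ such that, with $w=(\sum_ig_i^2)^{1/2}$,
$$\mathbb E_P[g_ig_j/w]=\delta_{ij}/n.\tag{3}$$
Here $w>0$ almost surely and $\mathbb E_Pw=1$. For a bounded scalar or vector function $v$, put
$$\mathcal Lv(y)=n\sum_i\frac{g_i(y)}{w(y)}\,\mathbb E_P[g_iv].$$
By (3) and the Cauchy–Schwarz inequality,
$$\mathbb E_P[g\,\mathcal Lv]=\mathbb E_P[gv]\quad(g\in V),\qquad |\mathcal Lv|\le n\,\mathbb E_P[w|v|].\tag{4}$$

**Lemma 1** *Let $\varphi$ be a bounded function with values in a Euclidean space, and let $\eta>0$. There are a set $\Omega$ with $P(\Omega)\ge1-2\eta$ and a function $\psi$ such that*
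$$|\psi|\le2\eta^{-1/2}\|\varphi\|_{(n)}\ \text{ a.s.},\qquad \mathbb E_P[g\psi]=\mathbb E_P[g1_\Omega\varphi]\quad(g\in V).$$

**Proof:** Let $\sigma=\|\varphi\|_{(n)}$. Write $\varphi=\varphi'+\varphi''$, where $\varphi'$ is the projection onto the top $n$ eigenvectors of $\mathbb E_P\varphi\varphi^T$. Then $\mathbb E_P|\varphi'|^2=\sigma^2$, and $\mathbb E_P\langle z,\varphi''\rangle^2\le\sigma^2/n$ for unit vectors $z$. Set
$$\Omega=\{w\le1/\eta,\ |\varphi'|^2\le\sigma^2/\eta\},\qquad\psi=1_\Omega\varphi'+\mathcal L(1_\Omega\varphi'').$$
Markov's inequality gives the bound on $P(\Omega)$, and (4) gives the identity.

To bound $\psi$, fix $y$ and let $k_y=n1_\Omega\sum_ig_i(y)g_i/w(y)$. Since $1_\Omega\le1/(\eta w)$, equation (3) gives $\mathbb E_Pk_y^2\le n/\eta$. Hence for unit $z$,
$$\langle z,\mathcal L(1_\Omega\varphi'')(y)\rangle=\mathbb E_P[k_y\langle z,\varphi''\rangle]\le\sqrt{n/\eta}\,\sqrt{\sigma^2/n}=\sigma/\sqrt\eta.$$
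The term $1_\Omega\varphi'$ obeys the same bound by the definition of $\Omega$. ∎

Write $\hat y=y/|y|$, with $\hat0$ any fixed unit vector, and put $\sigma_j(n)=\|\hat Y^{\otimes j}\|_{(n)}$. Let $G$ be an $m\times d$ matrix of independent standard Gaussians. For $h\in L^2(\gamma)$, let $h_j$ be its Hermite component of degree $j$ and $\|h\|$ its $L^2(\gamma)$ norm. Mehler's formula states that
$$\mathbb E_G[h(G^T\hat y)h(G^T\hat y')]=\sum_j\|h_j\|^2\langle\hat y,\hat y'\rangle^j.\tag{5}$$

**Lemma 2** *Let $\rho=1+\sum_{j=\ell}^L\rho_j$ be a polynomial on $\mathbb R^d$, with $\ell\ge1$ and $\rho\ge3\delta>0$. For $q\ge2$ and $\eta>0$, put*
$$\beta=2\eta^{-1/2}\sum_{j=\ell}^Lq^{j/2}\|\rho_j\|\,\sigma_j(n).$$
*There is a set $\Omega$ with $P(\Omega)\ge1-2\eta$ such that, with probability at least $1-n(\beta/\delta)^q$ over $G$, some function of the form*
$$D(y)=1+1_\Omega(y)\big(\rho(G^T\hat y)-1\big)-v(y),\qquad|v|\le2\delta,\tag{6}$$
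*satisfies $\mathbb E_P[gD]=\mathbb E_Pg$ for all $g\in V$. This $D$ is a bounded probability density with respect to $P$, and $D\ge\delta$.*

**Proof:** Give the polynomials $F$ of degree at most $L$ in the entries of $G$ the Euclidean norm $|F|^2=\sum_jq^j\,\mathbb E_GF_j^2$, where $F_j$ are the Hermite components. Nelson's hypercontractive inequality [18] gives $(\mathbb E_G|F(G)|^q)^{1/q}\le|F|$.

Regard $\varphi_j(y)=\rho_j(G^T\hat y)$ as an element of this space. It is of pure Hermite degree $j$, so (5) gives
$$\langle\varphi_j(y),\varphi_j(y')\rangle=q^j\|\rho_j\|^2\langle\hat y^{\otimes j},\hat y'^{\otimes j}\rangle.$$
Thus $\varphi_j(y)$ is a linear isometric image of $q^{j/2}\|\rho_j\|\hat y^{\otimes j}$, and $\|\varphi_j\|_{(n)}=q^{j/2}\|\rho_j\|\sigma_j(n)$.

Apply Lemma 1 to $\sum_j\varphi_j$, and let $u(y)$ be the value at $G$ of the polynomial $\psi(y)$. Then $\mathbb E_G|u(y)|^q\le\beta^q$ for almost every $y$. Moreover, for every $G$,
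$$\mathbb E_P[gu]=\mathbb E_P\big[g1_\Omega(\rho(G^T\hat Y)-1)\big]\qquad(g\in V).\tag{7}$$

It remains to remove the rare large values of $u$. Put $u'=u1_{\{|u|>\delta\}}$ and $v=(u-u')+\mathcal Lu'$. By (4), $v$ also satisfies (7), and
$$\sup|\mathcal Lu'|\le n\delta^{1-q}\,\mathbb E_P[w|u|^q].$$
The right side has mean at most $n\delta(\beta/\delta)^q$ over $G$. It therefore exceeds $\delta$ with probability at most $n(\beta/\delta)^q$. Outside that event, $|v|\le2\delta$.

Finally, $3\delta\le\int\rho\,d\gamma=1$, so $D\ge\delta$. The function $D$ is bounded because $|G^T\hat y|\le\|G\|$, and it integrates to one because $1\in V$. ∎

The next lemma is the source of the exponent in (1).

**Lemma 3** *For a regular sequence, $|Y|^2/m\to1$ in probability. For each $j\ge1$ there is a constant $C$, independent of $m$ and $n$, such that*
$$\sigma_j(n)^2\le CK^j\Big(\frac n{m^j}+\frac1m\Big).$$

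**Proof:** In both cases of Definition 1, $\operatorname{Var}|Y|^2\le CKm$. This proves the first claim and shows that $B=\{|Y|^2\ge m/2\}$ has $P(B^c)\le CK/m$. We will find a decomposition $Y^{\otimes j}=U+W$ such that, for all tensors $T$,
$$\mathbb E\langle T,U\rangle^2\le CK^j|T|^2,\qquad\mathbb E\big[1_B|Y|^{-2j}|W|^2\big]\le CK^j/m.\tag{8}$$
The triangle inequality for $\|\cdot\|_{(n)}$ then gives the lemma:
$$\sigma_j(n)\le P(B^c)^{1/2}+(2/m)^{j/2}(CK^jn)^{1/2}+(CK^j/m)^{1/2}.$$

In case (b), let $U$ consist of the entries with distinct indices. Products over different index sets are orthonormal, and each appears $j!$ times, so $\mathbb E\langle T,U\rangle^2\le j!|T|^2$. Also $|W|^2\le\binom j2|Y|^{2j-4}\sum_iY_i^4$. These two bounds give (8).

In case (a), the Poincaré inequality implies $\|h-\mathbb Eh\|_{L^p(P)}\le C_p\sqrt K$ for all 1-Lipschitz $h$ [19]. In particular $(\mathbb E|Y|^p)^{1/p}\le\sqrt m+C_p\sqrt K$, which also justifies the remark in Theorem 1(ii). Define the Appell polynomials $A_i$, with values in the symmetric $i$-tensors, by the power series identity
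$$\frac{e^{\langle z,y\rangle}}{\mathbb Ee^{\langle z,Y\rangle}}=\sum_{i\ge0}\frac{\langle A_i(y),z^{\otimes i}\rangle}{i!}.$$
Then $A_0=1$ and $\mathbb EA_i(Y)=0$ for $i\ge1$. For symmetric $T$ with slices $T_1,\dots,T_m$, we have $\partial_r\langle A_i,T\rangle=i\langle A_{i-1},T_r\rangle$. Iterating the Poincaré inequality, as is usual in higher-order concentration [20], gives
$$\mathbb E\langle A_i,T\rangle^2\le(i!)^2K^i|T|^2,\qquad\text{hence}\qquad\mathbb E|A_i|^2\le(i!)^2(Km)^i.$$
The first bound extends to all $T$ by symmetrization. So $U=A_j(Y)$ satisfies the first half of (8).

Let $M_i=\mathbb EY^{\otimes i}$. Since $M_1=0$, the defining identity yields
$$W=\sum_{i=2}^j\binom ji\operatorname{Sym}\big(A_{j-i}(Y)\otimes M_i\big).$$
For an independent copy $Y'$ of $Y$,
$$|M_i|^2=\mathbb E\langle Y,Y'\rangle^i\le CK^{i/2}\,\mathbb E|Y'|^i\le CK^im^{i/2}.$$
Therefore $\mathbb E|W|^2\le C\sum_{i=2}^jK^jm^{j-i/2}\le CK^jm^{j-1}$, which gives the second half of (8). ∎

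The last lemma supplies the polynomials $\rho$ and explains why odd orders bring no gain. Let $\mathsf m_r(\lambda)$ be the vector of moments of degrees $0,\dots,r$ of a finite measure $\lambda$ on $\mathbb R^d$.

**Lemma 4** *(a) The point $\mathsf m_r(\gamma)$ is interior to the convex cone $\mathcal C_r=\{\mathsf m_r(p\gamma):\ p\text{ a nonnegative polynomial}\}$.*

*(b) Every $\nu\in\mathcal M_k$ is a weak limit of laws $\rho\gamma$, where $\rho=1+\sum_{j\ge2k+2}\rho_j$ is a polynomial with $\inf\rho>0$.*

**Proof:** We first show that every compactly supported finite measure is a limit of measures $p\gamma$ with $p\ge0$ polynomial, both weakly and in $\mathsf m_r$. After mollifying, we may assume the measure is $h\gamma$ with $h$ continuous and compactly supported. The measure $(1+|z|)^r\gamma$ has exponential moments, so polynomials are dense in its $L^2$ space. If $p_i\to\sqrt h$ there, then $p_i^2\to h$ in its $L^1$ space, as required.

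(a) Otherwise a supporting hyperplane gives a nonzero polynomial $g$ with $\int g\,d\gamma\le0$ and $\int gp\,d\gamma\ge0$ for all polynomials $p\ge0$. Approximating point masses shows that $g\ge0$ everywhere, a contradiction.

(b) Let $r=2k+1$. Restrict $\nu$ to a large ball. The restriction is close to $\nu$, and its moments of degree below $r$ are close to those of $\gamma$. Subtract its degree-$r$ moment tensor from that of $\gamma$. Powers span the symmetric tensors and $r$ is odd, so the difference is a finite sum $\sum_iz_i^{\otimes r}$. Now add an atom of mass $T^{-r}$ at each point $Tz_i$. This corrects degree $r$ exactly, and its effect on lower degrees vanishes as $T\to\infty$.

By the first paragraph, there are thus polynomials $p\ge0$ with $p\gamma$ arbitrarily close to $\nu$ and $\mathsf m_r(p\gamma)$ arbitrarily close to $\mathsf m_r(\gamma)$. Fix a small $s>0$. When the approximation is good enough, (a) gives a polynomial $p'\ge0$ with
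$$\mathsf m_r(p'\gamma)=s^{-1}\big[(1-s)\,\mathsf m_r(\gamma)-(1-2s)\,\mathsf m_r(p\gamma)\big].$$
Put $\rho=s+sp'+(1-2s)p$. Then $\rho\ge s$ and $\operatorname{dist}(\rho\gamma,p\gamma)=O(s)$. Also $\mathsf m_r(\rho\gamma)=\mathsf m_r(\gamma)$, which says that $\rho_0=1$ and $\rho_1=\dots=\rho_r=0$. ∎

**Proof of Theorem 1:** *Step 1: a member of the family.* Let $V$ be spanned by the constants, the components of $f_m$ and, if $k\ge1$, all polynomials of degree at most two. Its dimension $n$ still satisfies (1). Fix a polynomial $\rho$ as in Lemma 4(b), a number $\eta>0$, and $0<\delta\le\frac13\inf\rho$.

Put $\ell=2k+2$ and $q=\ell\log m$. For each fixed $j\ge\ell$, Lemma 3 and (1) give
$$q^j\sigma_j(n)^2\le C\Big[n\Big(\frac{qK}m\Big)^j+\frac{(qK)^j}m\Big]\to0.$$
Hence $\beta\to0$ in Lemma 2. Since $n\le e^q$ for large $m$, the failure probability there is at most $(e\beta/\delta)^q\to0$. So with probability tending to one, (6) defines a law $Q=DP\in\mathcal F_0(P,f)$. This law is isotropic if $k\ge1$.

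*Step 2: its projection.* Isotropy gives $\mathbb E\langle Y,Y'\rangle^2=m$. Together with $|Y|^2/m\to1$, this implies $\mathbb E|\langle\hat Y,\hat Y'\rangle|\to0$. By (5), for continuous $h$ of polynomial growth, the random variable $\mathbb E_Ph(G^T\hat Y)$ has mean $\int h\,d\gamma$ and variance at most $\|h\|^2\,\mathbb E|\langle\hat Y,\hat Y'\rangle|$. As in [7], we conclude that
$$\mathbb E_Ph(G^T\hat Y)\to\int h\,d\gamma\quad\text{in probability.}\tag{9}$$
Let $\widetilde Q=\rho(G^T\hat y)P$. Applying (9) to $h\rho$ shows that the image of $\widetilde Q$ under $y\mapsto G^T\hat y$ tends weakly to $\rho\gamma$, in probability.

Realize $X$ as $G(G^TG)^{-1/2}$. Then $X^TY=|Y|(G^TG)^{-1/2}G^T\hat Y$. Here $|Y|(G^TG)^{-1/2}\to I_d$ in probability and $G^T\hat Y\sim\gamma$. Thus $\omega=\min(2,|X^TY-G^T\hat Y|)$ tends to zero in $L^2$, and Cauchy–Schwarz gives $\mathbb E_G\int\omega\,d\widetilde Q\to0$. It follows that $\operatorname{dist}(X^T\widetilde Q,\rho\gamma)\to0$ in probability.

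By (6), Cauchy–Schwarz and (9),
$$\mathbb E_P|D-\rho(G^T\hat Y)|\le2\delta+\sqrt{2\eta}\,\|\rho-1\|+o(1)$$
in probability. The same bound therefore holds for $\operatorname{dist}(X^TQ,\rho\gamma)$. Since $\delta$, $\eta$ and $\operatorname{dist}(\rho\gamma,\nu)$ can be made arbitrarily small, the first claim of (i) follows.

*Step 3: uniformity.* Let $k\ge1$ and put
$$\Delta(X)=\sup_{\nu\in\mathcal M_k}\inf_Q\operatorname{dist}(X^TQ,\nu),$$
where $Q$ ranges over the isotropic members of $\mathcal F_0(P,f)$. The family $\mathcal M_k$ is tight, hence totally bounded. Applying Steps 1 and 2 to a finite net gives $\Delta\to0$ in probability. Since $\Delta\le2$, also $\mathbb E\Delta\to0$.

For isotropic $Q$ we have $\mathbb E_Q|(X-X')^TY|\le\|X-X'\|_F$, so $\Delta$ is 1-Lipschitz in the Frobenius norm. View $X$ as the first $d$ columns of a uniform element of $SO(m)$. A 1-Lipschitz function on that group exceeds its mean by $t/2$ with probability at most $e^{-cmt^2}$ [21, Theorem 5.17]. This proves (2).

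*Step 4: part (ii).* The monomials satisfy (1), so (2) gives one half of the Hausdorff convergence. For the other half, Step 2 with $\rho=1$ shows that $X^TP\to\gamma$ weakly in probability. Moreover, $\mathbb E_X\mathbb E_P|X^TY|^{2k+2}\le C\,\mathbb E(|Y|^2/m)^{k+1}$ is bounded. By truncation, $\mathsf m_{2k}(X^TP)\to\mathsf m_{2k}(\gamma)$ in probability.

Fix $s\in(0,1)$. By Lemma 4(a), with probability tending to one, $s^{-1}[\mathsf m_{2k}(\gamma)-(1-s)\mathsf m_{2k}(X^TP)]$ is the moment vector of a probability measure $\lambda$. On this event,
$$(1-s)X^TQ+s\lambda\in\mathcal M_k\qquad\text{for all }Q\in\mathcal F(P,f).\tag{10}$$
Every such $X^TQ$ is then within $2s$ of $\mathcal M_k$. ∎

The exponent in (1) is sharp. By Lemma 4(a), some $\nu\in\mathcal M_k$ has $\int|z|^{2k+2}d\nu>\int|z|^{2k+2}d\gamma$. This $\nu$ is at positive distance from $\mathcal M_{k+1}$, so by (ii) it is excluded by $O(m^{2k+2})$ monomials.

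The theorem can be combined with shape information. Let $S$ be a fixed real random variable with $\mathbb ES^2=1$. Write $SQ$ for the law of $SY$, where $Y\sim Q$ is independent of $S$.

**Theorem 2 (Symmetric, Unimodal and Heavy-tailed Families)** *Let $P_m$ be regular, let $k\ge1$, and let $f_m$ be $SP_m$-integrable and satisfy (1). For $t>0$ and large $m$, the following holds with probability at least $1-e^{-cmt^2}$. For each $\nu\in\mathcal M_k$, the family $\mathcal F_0(SP_m,f_m)$ contains a law of the form $SQ$ whose projection is within $2t$ of $S\nu$.*

**Proof:** Apply Theorem 1 to $\tilde f(y)=\mathbb E_Sf(Sy)$. If $Q\in\mathcal F_0(P,\tilde f)$, then $SQ\in\mathcal F_0(SP,f)$. Multiplication by $S$ commutes with $X^T$, and it expands distances by a factor of at most $\mathbb E\max(1,|S|)\le2$. ∎

Three choices of $S$ are of particular interest.

- If $P$ is symmetric and $S$ is a random sign, every symmetric $\nu\in\mathcal M_k$ is approached by symmetric members of $\mathcal F_0(P,f)$.
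- If $S$ is uniform on $[-\sqrt3,\sqrt3]$, then $SP$ and $SQ$ are symmetric and linear unimodal in the sense of [2]. For $d=k=1$, Khintchine's representation shows that $S\nu$ runs over all symmetric unimodal laws of unit variance.
- If $P$ is Gaussian, suitable choices of $S$ give the multivariate Student laws with finite variance.

For $k=1$, we recover the dimension reduction of [2] for far smaller families.

**Corollary 1** *Let $P_m$ be regular and let $f_m$ satisfy (1) with $k=1$. Let $\mathcal U_m$ be any family of isotropic laws containing $\mathcal F_0(P_m,f_m)$.*

*(a) For continuous $h$ with $h(z)=o(|z|^2)$ as $|z|\to\infty$,*
$$\sup_{Q\in\mathcal U_m}\mathbb E_Qh(X^TY)\to\sup_{\nu\in\mathcal M_1}\int h\,d\nu\quad\text{in probability.}$$

*(b) For each $t>0$ there is $c'>0$ such that, with probability tending to one, a uniformly random subspace $E$ of dimension $\lfloor c'm\rfloor$ has the following property. For **every** $X$ with orthonormal columns in $E$, the family $X^T\mathcal U_m$ is within Hausdorff distance $t$ of $\mathcal M_1$.*

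**Proof:** We always have $X^T\mathcal U_m\subset\mathcal M_1$. Part (a) follows from Theorem 1, because $\int h\,d\nu$ is weakly continuous on $\mathcal M_1$ by uniform integrability.

For (b), the frames in a fixed subspace have a $t/2$-net of size at most $(1+4\sqrt d/t)^{dc'm}$. After a random rotation, each net point is uniform. For small $c'$, Step 3 and a union bound give $\Delta<t/2$ on the whole net. The Lipschitz property then gives $\Delta<t$ on all frames in $E$. ∎

## 3 Application to Value-at-risk under a Budget of Constraints

Now let $d=1$ and write $\theta$ for $X$. A decision $x$ has loss $-x^TR=-x^T\mu-\sqrt{x^T\Sigma x}\,\theta^TY$, where $\theta$ is the direction of $\Sigma^{1/2}x$. It is therefore enough to study $-\theta^TY$. For $\epsilon\in(0,1)$, let
$$\operatorname{VaR}_\epsilon(\lambda)=\inf\{\alpha:\lambda(-\infty,\alpha]\ge1-\epsilon\},\qquad\kappa_k(\epsilon)=\sup_{\nu\in\mathcal M_k}\operatorname{VaR}_\epsilon(\nu).$$
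The best guarantee that $N$ constraints can give for a typical decision is
$$\operatorname{Opt}_m(N)=\inf_{f:\mathbb R^m\to\mathbb R^N}\ \operatorname*{median}_\theta\ \sup_{Q\in\mathcal F(P_m,f)}\operatorname{VaR}_\epsilon(-\theta^TQ).$$

**Proposition 1** *Let $a>0$ and $k=\lfloor a/2\rfloor$. Let $P_m$ be regular, with $\sup_m\mathbb E(|Y|^2/m)^{k+1}<\infty$. Then*
$$\lim_{m\to\infty}\operatorname{Opt}_m(\lfloor m^a\rfloor)=\kappa_k(\epsilon)\tag{11}$$
*at every continuity point $\epsilon$ of the monotone function $\kappa_k$. In particular, for every $\epsilon<\frac12$ the limit is*
$$\infty\ \text{ if }a<2,\qquad\sqrt{\frac{1-\epsilon}\epsilon}\ \text{ if }2\le a<4,\qquad\Big(\frac2\epsilon-3\Big)^{1/4}\ \text{ if }4\le a<6.$$

**Proof:** By the portmanteau theorem, $\operatorname{VaR}_\epsilon$ is weakly lower semicontinuous. Since $a<2k+2$, Theorem 1(i) applies to every sequence $f_m$ within the budget. This gives the lower bound, and settles the case $k=0$, where $\kappa_0=\infty$.

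For $k\ge1$, take the monomials of degrees $1,\dots,2k$. There are at most $m^{2k}$ of them for large $m$. By (10) with $X=-\theta$, with probability tending to one, each loss law $\lambda=-\theta^TQ$ satisfies $(1-s)\lambda\le\nu$ for some $\nu\in\mathcal M_k$. Hence
$$\operatorname{VaR}_\epsilon(\lambda)\le\operatorname{VaR}_{(1-s)\epsilon}(\nu)\le\kappa_k((1-s)\epsilon).\tag{12}$$
Letting $s\to0$ proves (11).

The values come from a classical univariate inequality [22]. Let $H_j$ be the monic Hermite polynomials for $\gamma$, let $z_k$ be the largest zero of $H_k$, and put $\Lambda_k(t)=\sum_{j\le k}H_j(t)^2/j!$. Then
$$\max_{\nu\in\mathcal M_k}\nu[t,\infty)=1/\Lambda_k(t)\qquad(t>z_k).\tag{13}$$
Indeed, the polynomial $\sum_{j\le k}H_j(t)H_j(\cdot)/j!$ is at least $\Lambda_k(t)$ on $[t,\infty)$, and its square has integral $\Lambda_k(t)$. Equality holds for the $(k+1)$-point quadrature formula of degree $2k$ with a node at $t$.

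So for $\epsilon<1/\Lambda_k(z_k)$, the value $\kappa_k(\epsilon)$ is the root $t>z_k$ of $\Lambda_k(t)=1/\epsilon$, and it is continuous in $\epsilon$. It remains to note that $\Lambda_1(t)=1+t^2$ with $z_1=0$, and $\Lambda_2(t)=(t^4+3)/2$ with $z_2=1$. ∎

For $\epsilon=0.01$, the true typical value-at-risk tends to 2.33, while the best guarantees are as follows.

| Budget $m^a$ | $a<2$ | $2\le a<4$ | $4\le a<6$ | $6\le a<8$ |
|---|---|---|---|---|
| Limit in (11) | $\infty$ | 9.95 | 3.75 | 3.02 |

**Support, conic and transport constraints:** The families of [5] use an auxiliary variable $U$, support constraints on $(Y,U)$, and constraints on an expectation $\mathbb EF(Y,U)\in\mathbb R^N$. Suppose some feasible joint law has $Y$-marginal $P$, and put $f(y)=\mathbb E[F\mid Y=y]$. Reweighting this joint law by a function of $Y$ shows that the family contains $\mathcal F_0(P,f)$. Our lower bounds therefore apply whenever $P$ is regular.

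A transport ball around an empirical law with $N$ atoms has this form, for any cost function. One lets $U$ index the atoms and uses $N+1$ constraints. The nonnegativity constraint of [2] is covered too: when a regular distribution is feasible, the failure of the projection property disappears in typical directions.

**Chance constrained programming:** Let $\mathcal U_m$ be as in Corollary 1, and fix $t>0$. Restrict $\Sigma^{1/2}x$ to a random subspace of sufficiently small proportional dimension, and require $\inf_{Q\in\mathcal U_m}Q(x^TR\ge0)\ge1-\epsilon$. By Corollary 1(b), with probability tending to one the feasible set lies between the second-order cones
$$x^T\mu\ge\kappa_1(\epsilon)\sqrt{x^T\Sigma x}\qquad\text{and}\qquad x^T\mu\ge(\kappa_1(\epsilon)-t)\sqrt{x^T\Sigma x}.$$

**The value of shape information:** At $\epsilon=0.01$, symmetry lowers the coefficient from 9.95 to 7.07 [2]. Proposition 1 shows that $m^{4-\delta}$ expectation constraints recover no part of this gain in the limit. Theorem 2 shows that, for symmetric regular $P$, they add nothing to it either.

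## 4 Application to Conditional Value-at-risk

The conditional value-at-risk of a loss with law $\lambda$ is
$$\operatorname{CVaR}_\epsilon(\lambda)=\frac1\epsilon\int_0^\epsilon\operatorname{VaR}_u(\lambda)\,du.$$
Let $\bar\kappa_k(\epsilon)$ be its supremum over $\mathcal M_k$. Then $\bar\kappa_0=\infty$, and $\bar\kappa_1(\epsilon)=\sqrt{(1-\epsilon)/\epsilon}$ by [2, Proposition 2].

**Proposition 2** *Under the assumptions of Proposition 1, replace VaR by CVaR in the definition of $\operatorname{Opt}_m$. Then $\operatorname{Opt}_m(\lfloor m^a\rfloor)\to\bar\kappa_{\lfloor a/2\rfloor}(\epsilon)$ for every $\epsilon\in(0,1)$.*

**Proof:** Along a weakly convergent sequence, $\operatorname{VaR}_u$ converges for almost every $u$ and is uniformly bounded below for $u\le\epsilon$. By Fatou's lemma, $\operatorname{CVaR}_\epsilon$ is lower semicontinuous. Theorem 1(i) now gives the lower bound.

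For $k\ge1$, integrating the first inequality in (12) gives the upper bound $\bar\kappa_k((1-s)\epsilon)$. By Cauchy–Schwarz, $|\epsilon\operatorname{CVaR}_\epsilon-\epsilon'\operatorname{CVaR}_{\epsilon'}|\le|\epsilon-\epsilon'|^{1/2}$ on $\mathcal M_1$. So $\bar\kappa_k$ is continuous, and we may let $s\to0$. ∎

**Consequences for portfolio selection:** An optimizer might hope to exploit the exceptional directions of Theorem 1. When the expected returns are in generic position relative to the constraints, this gains nothing.

**Proposition 3** *Let $\mathcal U_m$ be as in Corollary 1, and put $\kappa=\sqrt{(1-\epsilon)/\epsilon}$. Let $\Sigma\succ0$ and $\Sigma^{-1/2}\mu=b\theta$, with $b\ge0$ fixed and $\theta$ uniform on the sphere. Then, in probability,*
$$\min_{x^T\Sigma x\le1}\ \sup_{Q\in\mathcal U_m}\operatorname{CVaR}_\epsilon(-x^TR)\to-(b-\kappa)_+.$$
*The limit is the optimal value under mean and covariance information alone.*

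**Proof:** Put $z=\Sigma^{1/2}x$ and $h(z)=\sup_{Q\in\mathcal U_m}\operatorname{CVaR}_\epsilon(-z^TQ)$. The objective is $h(z)-b\theta^Tz$, and $0\le h(z)\le\kappa|z|$. The choices $z=0$ and $z=\theta$ give the upper bound.

Fix $t>0$. With probability tending to one, some $Q\in\mathcal U_m$ has $\operatorname{CVaR}_\epsilon(-\theta^TQ)\ge\kappa-t$. We use the dual representation [23]
$$\operatorname{CVaR}_\epsilon(Z)=\max\{\mathbb E[\zeta Z]:\ 0\le\zeta\le1/\epsilon,\ \mathbb E\zeta=1\}.$$
Take a maximizer $\zeta$ for $Z=-\theta^TY$ under $Q$, and put $p=-\mathbb E_Q[\zeta Y]$. Then $\theta^Tp\ge\kappa-t$, while $z^Tp\le h(z)\le\kappa|z|$ for all $z$. Hence $|p|\le\kappa$ and $|p-\kappa\theta|^2\le2\kappa t$.

For $|z|\le1$ it follows that $h(z)\ge\kappa(\theta^Tz)_+-\sqrt{2\kappa t}$. The objective is thus at least $-(b-\kappa)_+-\sqrt{2\kappa t}$, and $t$ was arbitrary. ∎

## 5 Concluding Remarks

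In high dimension, an approximate projection property holds for every family that is defined by polynomially many expectations and contains a regular distribution. The number of constraints limits how many moments of a typical projection can be controlled, and ordinary moments reach that limit. A designer who wants to improve on the mean-covariance model can anticipate the relevant directions, use information such as shape that is not a short list of expectations, or pay for about $m^4$ constraints.

The results are asymptotic, with $d$, $k$ and $\epsilon$ fixed, and we have not estimated how large $m$ must be for a given accuracy. We do not know whether the logarithm in (1) can be removed. This appears related to the $L^1$ rigidity of polynomial chaos discussed in [14]. The distributions we construct also need not be log-concave, so the combined effect of log-concavity and arbitrary expectation constraints remains to be determined.
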